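# A Rate–Distortion Limit for Bayesian Additive Regression Trees with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional copula models based on Bayesian additive regression trees (BART) combine a parametric family, which is seldom exactly right, with a tree prior that is meant to prevent overfitting. We find the limit of the posterior when the family is misspecified and the number of covariates grows, however slowly. The trees use the irrelevant covariates as a random code for the responses, and the posterior converges to the solutions of a rate–distortion problem. The tree prior enters through a single number $\eta\in[0,1]$, which equals one for the loss-based prior whatever its parameters. Under an identifiability condition, the posterior is consistent exactly when the central condition of learning theory holds at level $\eta$. With the loss-based prior, one omitted covariate is enough to make a Gaussian copula model inconsistent. The theory also covers ordinary regression. With polynomially many covariates and a Hölder regression function, BART with the classic tree prior is consistent if and only if the errors are Gaussian with constant variance. For bounded, Laplace or Student errors it interpolates the data, although its predictive densities converge on average to the true conditional density.

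## 1 Introduction

A copula separates the dependence between random variables from their margins (Sklar, 1959), and a conditional copula lets that dependence vary with covariates (Patton, 2006). A common approach fixes a parametric family and estimates its parameter as a function of the covariates (Acar et al., 2011). Basu et al. (2025) model this function by BART (Chipman et al., 2010), and control overfitting with the loss-based tree prior of Serafini et al. (2024). In simulations with one covariate and the correct family, their method recovers the true tree well. They name several covariates as the next step. In applications the family is also unknown, and their case studies fit both the Gaussian and the Student-t copula to the same data. We ask what the posterior learns when there are many covariates and the family is wrong.

The existing theory of BART is encouraging about the first of these difficulties. Tree posteriors adapt to smoothness and to sparsity, even with more covariates than observations (Linero and Yang, 2018; Ročková and van der Pas, 2020; Jeong and Ročková, 2023). These results assume that the response distribution is correctly specified. Basak et al. (2026) allow misspecification in a different sense, namely that the regression function is not a tree.

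For a wrong likelihood, one expects the posterior to settle at the best approximation within the model (Berk, 1966; Kleijn and van der Vaart, 2006). This can fail. Grünwald and Langford (2007) constructed a classification problem with infinitely many weak features in which the posterior is inconsistent. Grünwald and van Ommen (2017) observed similar behaviour in simulations of linear regression. They traced it to *hypercompression*, in which a mixture of model densities fits better than any single member of the model. The *central condition* excludes this possibility and leads to convergence of suitably tempered posteriors (van Erven et al., 2015; Grünwald and Mehta, 2020). To our knowledge, it has not been shown to be necessary for a tree prior, and the limit of a tree posterior in its absence has not been identified.

We settle both questions for BART in growing dimension. Our main tool is a large deviation principle for the prior, given the data. The probability that the fitted values and the responses have a prescribed joint law decays exponentially, at a rate equal to their conditional mutual information divided by $\eta$. From this we obtain the marginal likelihood, the posterior law of the fitted values at observed and new covariates, and bounds on the number of splits, which match when $\eta<1$ and the limit is unique. The theorem allows any fixed number of trees and needs no smoothness of the true model.

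Several ideas are borrowed. Coram and Lalley (2006) proposed large deviations as the way to decide whether a step function prior overfits, and used them to prove consistency in one-dimensional binary regression. Selection among many uninformative features is the mechanism of Grünwald and Langford (2007). The variational problem and the use of random codes come from rate–distortion theory (Berger, 1971), where the empirical laws of good codes are known to approach the optimiser (Weissman and Ordentlich, 2005). The optimality condition is that of nonparametric mixture estimation (Lindsay, 1983). Our contribution is to show that the usual tree priors attain the rate–distortion bound, and at what price. Orlandi et al. (2021) turn BART into a mixture model by adding a latent covariate on purpose; here irrelevant observed covariates have a similar effect.

Section 2 recalls conditional copulas and the loss-based prior, and Section 3 specifies the model. Section 4 states the main results. Section 5 applies them to two copula examples and Section 6 to ordinary regression. Section 7 concludes, and the appendix contains the proofs.

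## 2 Preliminaries

### 2.1 Conditional copula

Let $Y=(U_1,U_2)$ take values in $\mathcal Y=(0,1)^2$. A conditional copula model gives $Y$ the density $c(y\mid h(f(x)))$ at covariate value $x$. Here $c(\cdot\mid\theta)$ is a parametric family, $h$ is a link function and $f$ is real valued. We write

$$\ell(z,y)=\log c(y\mid h(z)).$$

Only the function $\ell$ matters in Section 4. So $\mathcal Y$ may be any Polish space, and $\ell$ may be another log-likelihood or a tempered one.

### 2.2 Loss-based BART

A regression tree $T$ has a rule $x^j\le t$ at each internal node and a vector $M$ of values at its terminal nodes. If $g(x,T,M)$ is the value that it assigns to $x$, then BART sets

$$f(x)=\sum_{t=1}^m g(x,T_t,M_t).$$

We use $f$ both for this function and for the forest, and write $k(f)$ for the total number of splits.

The loss-based prior gives a tree shape the weight $\exp\{-\omega n_L(T)-\zeta\Delta(T)\}$. Here $n_L$ counts the terminal nodes, and $\Delta$ is the absolute difference between their numbers on the two sides of the root. Serafini et al. (2024) normalise this so that $n_L$ is geometric and the shape is uniform given $(n_L,\Delta)$; we then allow any $\omega>0$ and $\zeta\in\mathbb R$. If the weight is normalised directly over shapes, we take $\omega>\log4$ and $\zeta\ge0$. Both versions include the values used by Basu et al. (2025).

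## 3 Conditional Copula Modelling with Many Covariates

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where $X\in\mathbb R^p$ and $p=p_n$. The posterior is

$$\Pi_n(df)=\frac1{\mathcal Z_n}\exp\Big\{\sum_{i=1}^n\ell(f(X_i),Y_i)\Big\}\,\Pi(df).$$

The prior $\Pi$ is the product of the factors below, restricted to trees with no empty node and normalised. The number of trees $m$ and all hyperparameters are fixed.

**Choice of splitting rules.** The splitting variables are uniform on $\{1,\dots,p\}$. When $p\log n=o(n)$, we also allow the sparse prior of Linero (2018), which draws them from a common probability vector with a $\mathrm{Dirichlet}(\vartheta/p,\dots,\vartheta/p)$ distribution. In a node $v$ with $n_v$ observations, the cut point is uniform on the $n_v-1$ observed values that leave both children non-empty.

**Choice of terminal node values.** In tree $t$ these are independent $\mathcal N(0,\sigma_t^2)$ variables. The variance $\sigma_t^2$ may be fixed or have any proper prior on $(0,\infty)$.

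**Choice of tree shapes.** We consider three priors:

- the loss-based prior;
- the classic prior of Chipman et al. (1998), which splits a node at depth $d$ with probability $\alpha(1+d)^{-\beta}$, where $0<\alpha<1$ and $\beta>0$;
- the prior of Denison et al. (1998), with a zero-truncated Poisson number of terminal nodes and a uniform shape.

Table 1 lists the leading cost $\lambda_n$ that each prior charges for a split in a large balanced tree. Naming the splitting variable costs a further $\log p$. The share of the total that is spent on naming the variable is

$$\eta=\lim_{n\to\infty}\frac{\log p}{\log p+\lambda_n}.\tag{1}$$

| Shape prior | $\lambda_n$ | $\eta$ for $p\asymp(\log n)^b$ | $\eta$ for $p\asymp n^b$ |
|---|---|---|---|
| Loss-based | $0$ | $1$ | $1$ |
| Classic | $\beta\log\log n$ | $b/(b+\beta)$ | $1$ |
| Poisson | $\log n$ | $0$ | $b/(b+1)$ |

*Table 1: The cost of a split and the resulting value of $\eta$, for $b>0$.*

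## 4 Convergence of the Posterior

We write "w.h.p." for "with probability tending to one under the law of the data". A set of forests is *negligible* if, for some $c>0$, its posterior probability is at most $e^{-cn}$ w.h.p. We make the following assumptions.

**Assumption 4.1.** Each coordinate of $X$ has a continuous distribution. The vector $W$ of the first $s$ coordinates is such that $Y$ is independent of $X$ given $W$. Neither $s$ nor the law $P$ of $(W,Y)$ depends on $n$. Among the remaining coordinates, which we call *irrelevant*, there are $p^{1-o(1)}$ that are mutually independent and jointly independent of $(W,Y)$.

**Assumption 4.2.** We have $p\to\infty$ and $\log p=o(n)$, and the limit (1) exists.

**Assumption 4.3.** The function $\ell$ is continuous on $\mathbb R\times\mathcal Y$. For almost every $y$, it has limits in $[-\infty,\infty)$ as $(z,y')\to(\pm\infty,y)$. The variables $\sup_z\ell(z,Y)_+$ and $\sup_{|z|\le b}|\ell(z,Y)|$, for each $b<\infty$, are integrable.

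We extend $\ell$ to $z\in\overline{\mathbb R}=[-\infty,\infty]$ by taking lower limits, and write $P_w$ for the law of $Y$ given $W=w$.

**Assumption 4.4.** For almost every $w$, the function $z\mapsto\int\ell(z,y)P_w(dy)$ has a unique maximiser $f^*(w)$ in $\overline{\mathbb R}$, and this maximiser is finite.

Assumption 4.1 is the usual sparse setting, with a supply of noise covariates. Assumption 4.2 allows $p$ to grow arbitrarily slowly. Assumption 4.3 is a Wald-type condition, which we check for the Gaussian copula in Section 5. The function $f^*$ is the true function when the family is correct, and is otherwise the natural target.

### 4.1 Large deviations of the prior

We summarise a forest by two probability measures:

$$\nu_f=\frac1n\sum_{i=1}^n\delta_{(W_i,Y_i,f(X_i))},\qquad \gamma_f=\text{law of }(W,f(X))\text{ for a new }X .$$

Distances between laws are Wasserstein distances for a bounded product metric, so they induce weak convergence.

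Let $\mathcal C$ be the compact set of laws of $(W,Y,Z)$ on $\mathbb R^s\times\mathcal Y\times\overline{\mathbb R}$ under which $(W,Y)\sim P$. For $\nu\in\mathcal C$, let

$$I(\nu)=I_\nu(Y;Z\mid W)$$

be the conditional mutual information. It measures how much the fitted value $Z$ reveals about the response beyond what the relevant covariates do.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold and $\eta>0$. Let $O$ be an open set and $F$ a closed set of laws. For any real numbers $a>\inf_{O\cap\mathcal C}I$ and $a'<\inf_{F\cap\mathcal C}I$, w.h.p.*

$$\Pi(\nu_f\in O)\ge e^{-na/\eta},\qquad \Pi(\nu_f\in F)\le e^{-na'/\eta}.$$

*Proof.* See Appendices A.2 and A.3. ∎

The rate has a simple explanation. By choosing among $p$ variables, one split can extract $\log p$ nats of information about the responses, and no more. It costs $\log p+\lambda_n$, so each nat costs $1/\eta$.

The upper bound with $\eta=1$ holds for every prior that does not depend on the responses (Lemma A.2). On the exponential scale, the loss-based prior is therefore as willing to fit noise as any prior can be.

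### 4.2 The limit of the posterior

Write $\nu(\ell)$ for the mean of $\ell(Z,Y)$ under $\nu$. For $\eta>0$, consider the rate–distortion problem

$$\Psi=\max_{\nu\in\mathcal C}\Big\{\nu(\ell)-\frac{I(\nu)}\eta\Big\}=\frac1\eta\max_G\ \mathbb E\log\int e^{\eta\ell(z,Y)}G_W(dz),\tag{2}$$

where $G$ ranges over probability kernels from $\mathbb R^s$ to $\overline{\mathbb R}$. The set $\mathcal S$ of maximisers $\nu$ is non-empty and compact. Each of them has the form

$$\nu(dz\mid w,y)\propto e^{\eta\ell(z,y)}G_w(dz),\tag{3}$$

where $G_w=\nu(\cdot\mid w)$ maximises the right side of (2). These facts are proved in Appendix A.4. Let $I_-$ and $I_+$ be the infimum and supremum of $I$ on $\mathcal S$.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold and $\eta>0$. Then $n^{-1}\log\mathcal Z_n\to\Psi$ in probability. For every $\delta>0$, all forests outside a negligible set have the following properties.*

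1. *The measure $\nu_f$ is within $\delta$ of $\mathcal S$.*
2. *The measure $\gamma_f$ is within $\delta$ of the $(W,Z)$-marginal of an element of $\mathcal S$.*
3. *At least $(I_--\delta)n/\log p$ splits use irrelevant covariates, and $k(f)\le\delta n$. If $\eta<1$, then also $k(f)\le(I_++\delta)n/\log p$.*

*Proof.* See Appendix A.4. ∎

When $\eta=1$, the kernel $G_w$ gives the mixture of model densities that is closest to $P_w$ in Kullback–Leibler divergence. By (3), the forest then behaves like a random effects model with one parameter per observation. By property 2, this spurious variation persists at new covariate values.

### 4.3 Consistency

Let $d(f)=\int\min\{|z-f^*(w)|,1\}\,d\gamma_f$. We call the posterior *consistent* if $\Pi_n(d(f)>\delta)\to0$ in probability for every $\delta>0$. The central condition at level $\eta$ states that

$$\int e^{\eta\{\ell(z,y)-\ell(f^*(w),y)\}}P_w(dy)\le1\quad\text{for almost every }w\text{ and all }z\in\mathbb R.\tag{4}$$

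We say that $f^*$ is *identified among mixtures* if $\int e^{\eta\ell(z,Y)}G_W(dz)=e^{\eta\ell(f^*(W),Y)}$ almost surely implies $G_W=\delta_{f^*(W)}$ almost surely.

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.4 hold.*

1. *If $\eta=0$, the posterior is consistent.*
2. *If $\eta>0$, condition (4) holds and $f^*$ is identified among mixtures, the posterior is consistent.*
3. *If $\eta>0$ and (4) fails, then $I_->0$ and $\{d(f)\le c\}$ is negligible for some $c=c(P,\ell,\eta)>0$.*

*Proof.* See Appendix A.5. ∎

**Tempering.** Raising the likelihood to a power $t$ replaces the level $\eta$ in (4) by $t\eta$. So, subject to identifiability, the theorem gives the exact range of safe learning rates.

**Fixed dimension.** Take the loss-based prior, let all irrelevant covariates be independent noise, and suppose that (4) fails at level one. Then the posterior is inconsistent for every sufficiently large *fixed* $p$. Otherwise, we could let $p_n$ move slowly through infinitely many consistent dimensions and contradict part 3.

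**Ranks.** Suppose that $U_1,U_2$ are uniform, that $\ell$ is continuous on $\overline{\mathbb R}\times(0,1)^2$, and that

$$\sup_z|\ell(z,u)|\le C\Big[1-\sum_{j=1}^2\log\{u_j(1-u_j)\}\Big].$$

This holds for the Gaussian copula when the link keeps $|\rho|$ away from one. Replacing the $U_{ji}$ by normalised ranks then changes the log-likelihood by $o_P(n)$, uniformly in $f$. This follows from the Glivenko–Cantelli theorem on compact subsets of the square and from the envelope near its boundary. Such a change preserves negligible sets, so Theorems 4.2 and 4.3 remain valid.

## 5 Examples

We use the Gaussian copula with the link $\rho=h(z)=(e^z-1)/(e^z+1)$. Let $S_j=\Phi^{-1}(U_j)$, $Q_+=(S_1+S_2)^2/2$ and $Q_-=(S_1-S_2)^2/2$. Then

$$\ell=\frac{Q_++Q_-}2-\frac12\Big\{\log(1+\rho)+\frac{Q_+}{1+\rho}\Big\}-\frac12\Big\{\log(1-\rho)+\frac{Q_-}{1-\rho}\Big\}.\tag{5}$$

Suppose that each $P_w$ is a copula with a positive density, and that $\log Q_\pm$ are integrable. By (5), $2\ell\le Q_++Q_--\log(Q_+Q_-)$. Also $\ell\to-\infty$ as $|\rho|\to1$, locally uniformly where $Q_+Q_->0$. So Assumption 4.3 holds.

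Put $r(w)=\mathbb E(S_1S_2\mid W=w)$. Since $\mathbb E(Q_\pm\mid W)=1\pm r(W)$, Assumption 4.4 holds with $h(f^*)=r$.

Finally, $f^*$ is identified among mixtures. By Fatou's lemma, the identity in the definition gives $\int_{\mathbb R} e^{\eta\{\ell(z,y)-\ell(f^*(w),y)\}}G_w(dz)\le1$ for every $y$. Letting $Q_+\to\infty$ excludes mass on $r<\rho<1$, and letting $Q_-\to\infty$ excludes mass on $-1<\rho<r$. The end points contribute nothing to the identity, so the mass at $r$ is one.

In particular, a correctly specified Gaussian copula model is consistent. The next two examples show how little is needed to lose this property.

### 5.1 Example with an omitted covariate

Suppose that the model is correct given $W$ and one unobserved covariate $V$, with bounded parameter $Z_0=f_0(W,V)$. Let $\eta=1$. Then $P_w$ is itself a mixture of Gaussian copulas, and by the information inequality it is the optimal mixture in (2). It determines its mixing law, because the characteristic function of $S_1+S_2$ gives the Laplace transform of $1+\rho$.

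Hence $\mathcal S$ consists of the law of $(W,Y,Z_0)$ alone. The forest reproduces all the variation in dependence that is caused by $V$, without having observed $V$. It uses at least $\{I(Y;Z_0\mid W)-o(1)\}n/\log p$ irrelevant splits to do so. Unless $Z_0$ is a function of $W$, the posterior is inconsistent.

### 5.2 Example with the wrong family

Suppose that $Y$ is independent of $X$ and has a Student-t copula with $d<\infty$ degrees of freedom. Let $(T_1,T_2)$ be the underlying Student vector. Then

$$|S_1\pm S_2|\ge c\,|T_1\pm T_2|\,(1+|T_1|+|T_2|)^{-d-1},$$

so $\log Q_\pm$ are integrable. By symmetry we may take $r\ge0$.

A Student-t copula has tail dependence in all four corners (Demarta and McNeil, 2005). So, for some $c>0$ and all small $u$, the event $\{U_1,\,1-U_2\in[cu,u]\}$ has probability at least $cu$. On this event $Q_+=o(\log(1/u))$ and $Q_-\sim4\log(1/u)$. By (5), the log-likelihood ratio of $\rho$ against $r$ is then

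$$\Big\{\frac2{1-r}-\frac2{1-\rho}+o(1)\Big\}\log\frac1u .$$

Taking $\rho$ near $-1$ and letting $u\to0$, we see that (4) fails whenever

$$\eta>\frac{1-|r|}{1+|r|}.$$

With the loss-based prior, the posterior is thus inconsistent for every $r\ne0$, however large $d$ and $\omega$ are. Moreover, every $\eta>0$ is defeated by a sufficiently strong correlation. Together with part 1 of Theorem 4.3, this shows that *the posterior is consistent under all misspecifications covered by our assumptions if and only if $\eta=0$*. For the classic prior, this means $\log p=o(\log\log n)$.

## 6 Regression with Gaussian Working Errors

We now turn to the original BART model, $Y_i\sim\mathcal N(f(X_i),\sigma^2)$, with a fixed inverse-gamma prior on $\sigma^2$. Assume that $\mathbb EY^2<\infty$, and put

$$f^*(W)=\mathbb E(Y\mid W),\qquad \sigma_0^2=\mathbb E\{Y-f^*(W)\}^2>0 .$$

Let $\|\cdot\|_n$ be the root mean square over the sample, and define

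$$v^*=\sup\{v\ge0:\ \mathcal N(0,v)\text{ is a convolution factor of }P_w\text{ for almost every }w\}.$$

Comparing variances shows that $v^*\le\sigma_0^2$, with equality only if $P_w=\mathcal N(f^*(w),\sigma_0^2)$ for almost every $w$. We have $v^*=0$ for bounded errors. The same holds for Laplace, logistic and Student errors, whose characteristic functions decay too slowly to have a Gaussian factor.

**Theorem 6.1.** *Suppose that Assumptions 4.1 and 4.2 hold and $\eta=1$.*

1. *For every $v>v^*$, the set $\{\|Y-f\|_n^2>v\}$ is negligible, and w.h.p. the posterior means of $\|Y-f\|_n^2$ and $\sigma^2$ are at most $v$. Consequently the posterior mean $\hat f$ satisfies*
$$\|\hat f-f^*\|_n\ge\sigma_0-\sqrt{v^*}-o_P(1),$$
*and so does a posterior draw.*
2. *If the errors are $\mathcal N(0,\sigma_0^2)$ given $W$, $W$ is bounded, $f^*$ is Hölder continuous and $\log p=O(\log n)$, then $\Pi_n(\|f-f^*\|_n>\delta)\to0$ in probability for every $\delta>0$.*
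3. *Suppose that $P_w$ has density $q_w$ and $\mathbb E|\log q_W(Y)|<\infty$. Let $\hat q_i$ be the predictive density of $Y_i$ given $X_1,\dots,X_n$ and $Y_1,\dots,Y_{i-1}$. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}(q_{W_i}\,\|\,\hat q_i)\to0 .$$

*Proof.* See Appendix A.6. ∎

By Table 1, the theorem covers the classic prior with $p\asymp n^b$ for any $b>0$, and its sparse Dirichlet version for $b<1$. For a Hölder function on a bounded domain, these models are consistent in $\|\cdot\|_n$ if and only if the errors are Gaussian with constant variance. When $v^*=0$, the estimated noise variance tends to zero and the fit interpolates the responses.

Part 3 shows what the posterior gains in return. The homoscedastic Gaussian model learns a conditional density that may be skewed, multimodal or heteroscedastic. So an asymptotically optimal predictive score is compatible with an inconsistent regression function.

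## 7 Conclusion

We have identified the limit of the BART posterior under misspecification when the number of covariates grows. The limit solves a rate–distortion problem, and the prior affects it only through $\eta$. A fixed charge per terminal node, as in the loss-based prior, has no effect on the limit. Protection against all the misspecifications considered here requires a charge per split that dominates $\log p$. Otherwise the likelihood must be tempered to a level that depends on the unknown law of the data.

These results concern the exact posterior and are asymptotic. They take effect when $\log p$ is large compared with the fixed costs of a terminal node, and we have not estimated how large that is. Nor do they say whether a sampler of practical length reaches the forests that dominate the posterior. That question, and the case in which the number of trees grows with $n$, remain open.

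## References

Acar, E. F., Craiu, R. V. and Yao, F. (2011). Dependence calibration in conditional copulas: a nonparametric approach. *Biometrics* 67.

Basak, S., Roy, A. and Bhattacharya, S. (2026). Dirichlet process mixtures of trees with Gaussian process splits. arXiv:2609.27930.

Basu, T., Leisen, F., Villa, C. and Wilson, K. (2025). Conditional copula models using loss-based Bayesian additive regression trees. arXiv:2512.11427.

Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.

Chipman, H. A., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* 93.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.

Coram, M. and Lalley, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* 34.

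Demarta, S. and McNeil, A. J. (2005). The t copula and related copulas. *Int. Stat. Rev.* 73.

Denison, D. G. T., Mallick, B. K. and Smith, A. F. M. (1998). A Bayesian CART algorithm. *Biometrika* 85.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Mach. Learn.* 66.

Grünwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* 21.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12.

Jeong, S. and Ročková, V. (2023). The art of BART. *J. Mach. Learn. Res.* 24.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

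Linero, A. R. (2018). Bayesian regression trees for high-dimensional prediction and variable selection. *J. Amer. Statist. Assoc.* 113.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80.

Orlandi, V., Murray, J., Linero, A. and Volfovsky, A. (2021). Density regression with Bayesian additive regression trees. arXiv preprint.

Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. *Int. Econ. Rev.* 47.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.

Serafini, F., Villa, C., Leisen, F. and Wilson, K. (2024). Loss-based prior for CART and BART models. arXiv:2404.00359.

Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* 8.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16.

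Weissman, T. and Ordentlich, E. (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inform. Theory* 51.

## Appendix A: Proofs

We use one observation repeatedly. By gluing couplings, the distance from $\nu_f$ to $\mathcal C$ is at most the distance from the empirical law of $(W_i,Y_i)$ to $P$. Since $\mathcal C$ is compact, any open cover of it has a finite subcover that w.h.p. contains $\nu_f$ for every $f$. We call this the *covering argument*.

### A.1 Properties of the prior

The *skeleton* $\tau$ of a forest consists of its shapes and splitting variables. Let $\pi(\tau)$ be its prior weight. For a given skeleton, the weights of the valid cut points sum to at most one. The forest with no splits is always valid, so the normalising constant of $\Pi$ lies between a positive constant and one. Hence $\Pi(\text{skeleton}=\tau)\le C\pi(\tau)$.

Let $H_n(t)$ be the total weight of skeletons with at least $t$ splits, and at most $n$ in each tree.

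**Lemma A.1.** *Uniformly in $t\ge0$,*

$$H_n(t)\le Ce^{-ct},\qquad \log H_n(t)\le-(1-o(1))\,t\lambda_n+o(n).$$

*A skeleton with $k\le n$ splits and depth at most $2\log_2n$ satisfies*

$$\log\pi(\tau)\ge-k(\log p+\lambda_n)-C(k+1)-o(n).$$

*Proof.* Let $\pi_k$ be the probability that one shape has $k$ splits. There are at most $4^k$ such shapes.

For the loss-based prior, $\pi_k\le Ce^{-ck}$, and each shape has probability at least $e^{-C(k+1)}$.

For the classic prior, fewer than $2^d$ nodes have depth below $d$, so $\pi_k\le4^k(1+d)^{-\beta(k-2^d)}$. Use a large fixed $d$ for the first bound and $d=\lfloor\frac12\log_2n\rfloor$ for the second. A shape of depth at most $2\log_2n$ has probability at least $\{\alpha(1+2\log_2n)^{-\beta}\}^k(1-\alpha)^{k+1}$.

For the Poisson prior, both $\log\pi_k$ and the log-probability of each shape equal $-k\log k+O(k+1)$. For $k\le n$,

$$k\log n-k\log\log n-n/\log n\le k\log k\le k\log n.$$

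Summing over the sizes of the $m$ trees gives the bounds on $H_n$.

It remains to consider the splitting variables. Under the uniform prior, each sequence of $k$ variables has probability $p^{-k}$. Under the Dirichlet prior, a sequence with counts $k_1,\dots,k_p$ has probability

$$\frac{\prod_j(\vartheta/p)_{k_j}}{(\vartheta)_k}\ \ge\ e^{-O(p\log n)}\,\frac{\prod_jk_j!}{k!}\ \ge\ e^{-o(n)}p^{-k},$$

where $(x)_k$ is the rising factorial. ∎

### A.2 The upper bound in Theorem 4.1

For $\mathbf z\in\overline{\mathbb R}^n$, let $\nu_{\mathbf z}$ be the empirical law of $(W_i,Y_i,z_i)$.

**Lemma A.2.** *Let $\nu\in\mathcal C$ and $a<I(\nu)$. There are $r>0$ and events $\Omega_n$, determined by $W_1,\dots,W_n$ and holding w.h.p., such that on $\Omega_n$*

$$\mathbb P\{\operatorname{dist}(\nu_{\mathbf z},\nu)<2r\mid X_1,\dots,X_n\}\le e^{-na}\quad\text{for every }\mathbf z .$$

*Moreover, $I$ is lower semicontinuous on $\mathcal C$.*

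*Proof.* For bounded continuous $\varphi$, put $\bar\varphi(w,z)=\log\int e^{\varphi(w,y,z)}P_w(dy)$. The quantity $I(\nu)$ is the divergence of $\nu$ from $\nu(dw,dz)P_w(dy)$. The Donsker–Varadhan formula and Jensen's inequality give

$$I(\nu)=\sup_\varphi\ \nu(\varphi-\bar\varphi).$$

Choose $\varphi$ and $\varepsilon>0$ with $\nu(\varphi-\bar\varphi)>a+3\varepsilon$. By Lusin's theorem, $w\mapsto P_w$ is weakly continuous on a compact set $K$ with $2\|\varphi\|_\infty\mathbb P(W\notin K)<\varepsilon$. Extend $\bar\varphi$ from $K\times\overline{\mathbb R}$ to a continuous function $\psi$ with $|\psi|\le\|\varphi\|_\infty$. Let $\Omega_n$ be the event that the empirical frequency of $\{W\notin K\}$ satisfies the same inequality as its probability.

Choose $r$ so that $\nu'(\varphi-\psi)>a+\varepsilon$ whenever $\operatorname{dist}(\nu',\nu)<2r$. If such a $\nu'$ belongs to $\mathcal C$, or equals $\nu_{\mathbf z}$ on $\Omega_n$, then $\nu'(\varphi-\bar\varphi)>a$. The first case gives lower semicontinuity. The second gives the probability bound by Markov's inequality, because $\exp\{n\nu_{\mathbf z}(\varphi-\bar\varphi)\}$ has conditional mean one. ∎

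**Lemma A.3.** *Let $\nu\in\mathcal C$, $a<I(\nu)$ and $\delta>0$. Let $\chi(w,z)$ be Lipschitz with $|\chi|\le1$. There are a neighbourhood $O$ of $\nu$ and $\varepsilon>0$ such that, for any deterministic $t_n\ge0$, the following hold w.h.p.*

1. *Every $f$ with $\nu_f\in O$ and $k(f)\le\varepsilon n$ has at least $na/\log p$ irrelevant splits.*
2. *$\Pi\{\nu_f\in O,\ k(f)\ge t_n\}\le e^{-na}H_n(t_n)$.*
3. *$\Pi\{\nu_f\in O,\ t_n\le k(f)\le\varepsilon n,\ |\nu_f(\chi)-\gamma_f(\chi)|>\delta\}\le e^{-n(a+\delta^2/32)}H_n(t_n)$.*

*Proof.* Apply Lemma A.2 with some $a'\in(a,I(\nu))$, and let $O$ be the open ball of radius $r$ about $\nu$. The prior depends on the data only through the covariates. So part 2 follows from Fubini's theorem and Markov's inequality.

*Counting.* Divide $\overline{\mathbb R}$ into $R$ intervals, and round each value to a fixed point of its interval. Take the intervals so short that rounding moves $\nu_f$ by less than $r$ and changes $\chi$ by at most $\delta/8$.

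Fix a skeleton with $k\le\varepsilon n$ splits and a set of $2n$ points. We count the rounded value patterns on these points as the cut points and terminal node values vary. The partition made by one tree is determined by the numbers of points in its terminal nodes. So there are at most $\binom{2n+k}k^m$ choices of partitions.

Given the partitions, a pattern is determined by the signs of at most $2nR$ affine functions of the $k+m$ terminal node values. By Sauer's lemma there are at most $\sum_{j\le k+m}\binom{2nR}j$ sign patterns. For large $n$, the total number of patterns is therefore at most $e^{n\epsilon_1}$, where $\epsilon_1\to0$ as $\varepsilon\to0$.

*Part 1.* We may assume $a>0$. For each skeleton with at most $\varepsilon n$ splits, the probability that $\Omega_n$ holds and some forest with this skeleton has $\nu_f\in O$ is at most $e^{-n(a'-\epsilon_1)}$. The number of these skeletons with fewer than $na/\log p$ irrelevant splits is at most

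$$(n+1)^m\{4(s+1)\}^{\varepsilon n}e^{na}.$$

For small $\varepsilon$, the product of the two bounds tends to zero.

*Part 3.* We use the ghost sample argument of Vapnik and Chervonenkis. Let $E_\tau$ be the event that some forest with skeleton $\tau$ has $\nu_f\in O$ and $|\nu_f(\chi)-\gamma_f(\chi)|>\delta$. These conditions are open, so it suffices to consider rational terminal node values. On $E_\tau$, select such a forest.

Draw an independent sample $X'_1,\dots,X'_n$. For large $n$, its average of $\chi$ is within $\delta/4$ of $\gamma_f(\chi)$ with conditional probability at least $1/2$. In that case, after rounding, the averages over the two samples differ by at least $\delta/2$.

Condition on the unordered pairs $\{X_i,X'_i\}$, which fixes the collection of patterns. For each pattern, Hoeffding's inequality bounds the probability of such a difference by $2e^{-n\delta^2/32}$. Conditioning further on both samples, Lemma A.2 contributes the factor $e^{-na'}$. Hence

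$$\mathbb P(\Omega_n\cap E_\tau)\le4\exp\{-n(a'-\epsilon_1+\delta^2/32)\}.$$

The prior probability in part 3 is at most $C\sum_\tau\pi(\tau)1_{E_\tau}$, summed over skeletons with between $t_n$ and $\varepsilon n$ splits. Markov's inequality completes the proof. ∎

Since $p\to\infty$, part 1 shows that w.h.p. $\nu_f\in O$ implies $k(f)\ge na_+/\log p$. Use this value of $t_n$ in part 2, together with Lemma A.1 and $\lambda_n/\log p\to1/\eta-1$. As $a<I(\nu)$ is arbitrary, we obtain the following. For each $\nu\in\mathcal C$ and $a<I(\nu)$, there is a neighbourhood $O$ of $\nu$ with

$$\Pi(\nu_f\in O)\le e^{-na/\eta}\quad\text{w.h.p.}\tag{6}$$

The upper bound in Theorem 4.1 follows by the covering argument, applied to these neighbourhoods and the complement of $F$.

### A.3 The lower bound in Theorem 4.1

The lower bound is immediate from the next lemma.

**Lemma A.4.** *Let $\eta>0$, $\delta>0$, and $\nu\in\mathcal C$ with $I(\nu)<\infty$. Then w.h.p.*

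$$\Pi\{\operatorname{dist}(\nu_f,\nu)<\delta\}\ge\exp[-n\{I(\nu)/\eta+\delta\}].$$

*If $|Z|\le b_0$ under $\nu$, the bound still holds with the added requirement $\max_i|f(X_i)|\le b_0+1$.*

*Proof.* We build one tree in which nearly every split extracts nearly $\log p$ nats. Fix a small $\varepsilon>0$ and write $L=\log p$.

*Step 1: discretisation.* Round $Z$ to finitely many real values, within $[-b_0,b_0]$ in the bounded case. This can be done so that $\nu$ moves by at most $\varepsilon$, and it does not increase $I$. For finitely valued $Z$, we have $I(\nu)=H(Z\mid W)-H(Z\mid W,Y)$, where $H$ denotes entropy.

Take refining finite grids on $\mathbb R^s$ and refining finite Borel partitions of $\mathcal Y$ that generate the Borel sets. Choose them so that the $P$-mass of product cells of diameter above $\varepsilon$ tends to zero. Let $A$ and $B$ be the cells that contain $W$ and $Y$. By martingale convergence, we can stop at a stage where that mass is below $\varepsilon$ and

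$$I_\nu(B;Z\mid A)\le I(\nu)+\varepsilon .$$

We call $B_i$ the *class* of observation $i$.

A valid tree with a bounded number of splits separates the sample according to $A$. We describe the rest of the tree within one cell of positive probability. Conditionally on this cell, let $P(b)$ and $G(z)$ be the laws of $B$ and $Z$, and let $Q_z(b)$ be the law of $B$ given $Z=z$. Discard values of probability zero, and put $D_z=\mathrm{KL}(Q_z\|P)$. Then

$$\sum_zG(z)Q_z=P,\qquad\sum_zG(z)D_z=I_A,\tag{7}$$

where $I_A$ is the mutual information of $B$ and $Z$ in the cell.

*Step 2: blocks.* Let $K$ be a large constant. Reserve one of the independent noise covariates, and use it to cut the cell into consecutive blocks of $\lfloor KL\rfloor$ observations, with at most one shorter block. Arrange these cuts dyadically. A full block is *regular* if it has $KLP(b)$ observations of each class $b$, up to an error of at most $L$. The classes in a block are independent with law $P$. So, by Chebyshev's inequality, a full block is regular with probability tending to one.

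*Step 3: peeling.* Define

$$N_z=\frac L{D_z+\varepsilon},\qquad N_{zb}=\lfloor N_zQ_z(b)\rfloor,\qquad J_z=\lfloor(1-\varepsilon)KG(z)(D_z+\varepsilon)\rfloor .$$

A *peel of type $z$* is a split whose left child contains exactly $N_{zb}$ observations of each class $b$. That child becomes a terminal node with label $z$, and we continue in the right child. In each regular block we attempt $J_z$ peels of each type. The $j$th peel of type $z$ is scheduled at time $j/J_z$, with ties broken arbitrarily. By (7), the total number $J=\sum_zJ_z$ is at most $K(I_A+\varepsilon)$.

At time $u\in[0,1]$, the number of completed peels of type $z$ differs from $uJ_z$ by at most one. By (7), the number of observations of class $b$ that remain is then

$$KLP(b)\{1-u(1-\varepsilon)\}+O(L).$$

The same holds part of the way through a peel. For large $n$, the implied constant does not depend on $K$. Since $1-u(1-\varepsilon)\ge\varepsilon$, class $b$ always forms at least a fraction $P(b)(1-C/K)$ of the remaining observations.

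Divide the other independent noise covariates into $J$ groups of size $p^{1-o(1)}$, one group for each peel. Given the earlier peels, each covariate in the current group orders the remaining observations uniformly at random, independently of the other covariates. Stirling's formula shows that it yields a peel of type $z$ with probability at least

$$\frac{(\sum_bN_{zb})!}{\prod_bN_{zb}!}\prod_b\{P(b)(1-C/K)\}^{N_{zb}}\ \ge\ e^{-N_z(D_z+\varepsilon/2)}\ \ge\ p^{-\theta},$$

for large $K$ and then large $n$. Here

$$\theta=\max_z\frac{D_z+\varepsilon/2}{D_z+\varepsilon}<1 .$$

So some covariate in the group succeeds with probability tending to one. Since $J$ is fixed, all the peels in a regular block succeed with probability tending to one.

By Markov's inequality and $L=o(n)$, all but $o_P(n)$ observations lie in successful blocks. Leave the other blocks unsplit. Give them, and the remainders of the successful blocks, an arbitrary label from the range of $Z$.

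*Step 4: the empirical law.* The frequencies of cell, class and label differ from those under $\nu$ by at most $2\varepsilon+O(1/K)+o_P(1)$ in $\ell^1$. Let the other $m-1$ trees have no splits and values within $\varepsilon/m$ of zero. Let each terminal node value of the first tree be within $\varepsilon$ of its label. For small $\varepsilon$ and then large $K$, w.h.p. all these forests satisfy the requirements of the lemma.

*Step 5: the prior probability.* Summing over blocks and cells, the number of splits satisfies

$$k\le\frac nL\{I(\nu)+2\varepsilon+1/K+o_P(1)\}.$$

The depth is at most $\log_2n+O(1)$.

In a dyadic arrangement of $N$ blocks, level $j\ge1$ from the bottom has at most $2^{1-j}N$ splits, each of a node with at most $2^j$ blocks. The cut points therefore cost

$$\sum_v\log n_v=O(\log n)+O_P\Big(\frac{n\log L}L\Big)=o_P(n).$$

After restricting each $\sigma_t$ to a compact set of positive prior probability, the terminal node values cost $O(k+m)=o_P(n)$. By Lemma A.1, the logarithm of the prior probability is at least

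$$-k(L+\lambda_n)-o_P(n)\ \ge\ -\frac n\eta\{I(\nu)+2\varepsilon+1/K\}-o_P(n).$$

Taking $\varepsilon$ small and $K$ large proves the lemma. ∎

### A.4 Proof of Theorem 4.2

The next lemma deals with the unboundedness of $\ell$.

**Lemma A.5.** *Let $\ell$ satisfy Assumption 4.3, and let $\nu\in\mathcal C$.*

1. *The map $\nu\mapsto\nu(\ell)$ is upper semicontinuous on $\mathcal C$. For each real $u>\nu(\ell)$, there is a neighbourhood $O$ of $\nu$ such that w.h.p. $\nu_f(\ell)\le u$ for all $f$ with $\nu_f\in O$.*
2. *If $\eta>0$ and both $\nu(\ell)$ and $I(\nu)$ are finite, then for each $\delta>0$, w.h.p.*
$$\Pi\{\nu_f(\ell)\ge\nu(\ell)-\delta\}\ge\exp[-n\{I(\nu)/\eta+\delta\}].$$

*Proof.* Let $\ell_R$ be $\ell$ truncated to $[-R,R]$. It is continuous $\nu$-almost everywhere, so $\nu'\mapsto\nu'(\ell_R)$ is continuous at $\nu$. Also $\nu(\ell_R)\to\nu(\ell)$, and

$$\ell(z,y)\le\ell_R(z,y)+\Big(\sup_{z'}\ell(z',y)-R\Big)_+ .$$

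The last term does not involve $z$, and its mean tends to zero as $R\to\infty$. Part 1 follows from the law of large numbers.

For part 2, suppose first that $|Z|\le b$. On $|z|\le b+1$ we have $\ell\ge\ell_R-(\sup_{|z'|\le b+1}|\ell(z',y)|-R)_+$. The claim then follows in the same way from Lemma A.4.

In general, let $Z_b$ be the projection of $Z$ on $[-b,b]$. Put

$$\xi_b=1\{\ell(Z_b,Y)<\ell(Z,Y)-1\},\qquad Z'_b=(1-\xi_b)Z_b .$$

Then $\xi_b\to0$ almost surely. Since $\ell(Z'_b,Y)\ge\min\{\ell(Z,Y)-1,\ell(0,Y)\}$, dominated convergence gives $\mathbb E\ell(Z'_b,Y)\to\nu(\ell)$. Moreover, $I(Y;Z'_b\mid W)\le I(\nu)+H(\xi_b)$ and $H(\xi_b)\to0$. Apply the bounded case to $Z'_b$. ∎

By Lemmas A.2 and A.5, the functional $\nu(\ell)-I(\nu)/\eta$ is upper semicontinuous. It is bounded above, and finite at $Z=0$. So $\Psi$ and $I_+$ are finite, and $\mathcal S$ is non-empty and compact. The following standard lemma gives (2) and (3).

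**Lemma A.6.** *Let $M_G(w,y)=\int e^{\eta\ell(z,y)}G_w(dz)$.*

1. *If $\nu\in\mathcal C$ and $G_w=\nu(dz\mid w)$, then $\eta\nu(\ell)-I(\nu)\le\mathbb E\log M_G$, and equality at a finite value implies (3). Conversely, for each kernel $G$, some $\nu\in\mathcal C$ has $\eta\nu(\ell)-I(\nu)\ge\mathbb E\log M_G$.*
2. *If $G$ maximises $\mathbb E\log M_G$, then for almost every $w$ and all real $z$,*
$$\int\frac{e^{\eta\ell(z,y)}}{M_G(w,y)}\,P_w(dy)\le1 .$$

*Proof.* We have $I(\nu)\le\mathbb E\,\mathrm{KL}\{\nu(\cdot\mid W,Y)\,\|\,G_W\}$ for every $G$, with equality when $G_w=\nu(dz\mid w)$. Part 1 follows from the Gibbs variational principle, applied for each $(w,y)$.

Suppose that part 2 fails for a given $z$ on a set $A$ of values of $w$ of positive probability. On $A$, replace $G_w$ by $(1-t)G_w+t\delta_z$. With $R=e^{\eta\ell(z,Y)}/M_G$, the objective changes by $\mathbb E[1_A(W)\log\{1+t(R-1)\}]$. After division by $t$, this increases to $\mathbb E\{1_A(W)(R-1)\}>0$ as $t\downarrow0$, which is a contradiction. So the inequality holds for all rational $z$, and by Fatou's lemma for all real $z$. ∎

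*Proof of Theorem 4.2.* Part 2 of Lemma A.5 gives $n^{-1}\log\mathcal Z_n\ge\Psi-o_P(1)$. Part 1, the bound (6) and the covering argument give the reverse inequality.

The same bounds yield a criterion. A set $\mathcal B$ of forests is negligible if every $\nu\in\mathcal S$ has a neighbourhood $O$ and a constant $c>0$ such that

$$\Pi(f\in\mathcal B,\ \nu_f\in O)\le\exp[-n\{I(\nu)/\eta+c\}]\quad\text{w.h.p.}\tag{8}$$

Indeed, each $\nu\in\mathcal C$ then has a neighbourhood in which $\mathcal B$ contributes at most $e^{n(\Psi-c')}$ to $\mathcal Z_n$, for some $c'>0$. This follows from (8) if $\nu\in\mathcal S$, and from (6) otherwise. The covering argument completes the proof of the criterion.

Property 1 is immediate. For the others, fix $\nu\in\mathcal S$ and apply Lemma A.3 with $a$ close to $I(\nu)$.

For property 3, consider $\mathcal B=\{k(f)>\varepsilon n\}$ with any $\varepsilon>0$. If $\eta=1$, then (8) follows from part 2 of Lemma A.3 and $H_n(\varepsilon n)\le Ce^{-c\varepsilon n}$. If $\eta<1$, it follows from Lemma A.1, since $\lambda_n\to\infty$. Part 1 of Lemma A.3 now gives the lower bound on the number of irrelevant splits.

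When $\eta<1$, part 2 with $t_n=(I_++\delta)n/\log p$ gives the exponent

$$a+(I_++\delta)(1/\eta-1).$$

This exceeds $I(\nu)/\eta$ for $a$ close to $I(\nu)$, which proves the upper bound on $k(f)$.

For property 2, take $\mathcal B=\{|\nu_f(\chi)-\gamma_f(\chi)|>\delta\}$. Forests with $k(f)>\varepsilon n$ have just been dealt with. For the others, parts 1 and 3 of Lemma A.3 with $t_n=na_+/\log p$ give an exponent of at least $a/\eta+\delta^2/32$. So (8) holds. Weak convergence is metrised by a weighted sum over countably many bounded Lipschitz functions $\chi$. Hence property 2 follows from property 1 and the compactness of $\mathcal S$. ∎

### A.5 Proof of Theorem 4.3

Let $\nu^*$ be the law of $(W,Y,f^*(W))$. The map $\gamma\mapsto\int\min\{|z-f^*(w)|,1\}\,d\gamma$ is continuous on laws with the given $W$-marginal, as one sees by approximating $f^*$ in probability by continuous functions.

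If $I(\nu)=0$, then $Y$ and $Z$ are independent given $W$. By Assumption 4.4,

$$I(\nu)=0\ \Longrightarrow\ \nu(\ell)\le\nu^*(\ell),\ \text{with equality only for }\nu=\nu^*.\tag{9}$$

*Part 3.* If (4) fails, Lemma A.6 shows that $\delta_{f^*}$ is not an optimal kernel. So $\Psi>\nu^*(\ell)$, and (9) gives $I>0$ on $\mathcal S$. By compactness and lower semicontinuity, $I_->0$. Since $\nu^*\notin\mathcal S$, the continuous map above is bounded away from zero on $\mathcal S$. Property 2 of Theorem 4.2 gives the result.

*Part 2.* By Fatou's lemma, (4) extends to $z=\pm\infty$. For any kernel $G$, Jensen's inequality gives

$$\mathbb E\log\frac{M_G(W,Y)}{e^{\eta\ell(f^*(W),Y)}}\le0,$$

with equality only if the ratio is one almost surely. Identification among mixtures then gives $\mathcal S=\{\nu^*\}$, and Theorem 4.2 applies.

*Part 1.* Here $\lambda_n/\log p\to\infty$. By Lemmas A.1 and A.3, every $\nu$ with $I(\nu)>0$ has a neighbourhood whose prior probability is w.h.p. smaller than any given exponential.

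To bound $\mathcal Z_n$ from below, replace $f^*$ by zero where it is large, and approximate the result by a bounded step function on a finite grid. By dominated convergence, this loses arbitrarily little expected log-likelihood. The forests that are uniformly close to this step function on the sample have prior probability $e^{-o(n)}$. Hence $n^{-1}\log\mathcal Z_n\ge\nu^*(\ell)-o_P(1)$.

By (9), the criterion (8) is now valid with $\mathcal S=\{\nu^*\}$ and $I(\nu^*)/\eta$ read as zero. Property 1 of Theorem 4.2 follows. So does property 2, using Lemma A.3 with $t_n=0$ and $a<0$ close to zero. This proves consistency. ∎

### A.6 Proof of Theorem 6.1

Let $R(f)=\|Y-f\|_n^2$ and $D(\nu)=\mathbb E_\nu(Y-Z)^2$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The functions $-(y-z)^2$ and $\log\phi_\sigma(y-z)$ satisfy Assumption 4.3. If $\sigma^2\sim\mathrm{InvGamma}(a_0,b_0)$, the marginal posterior of $f$ is proportional to

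$$\{R(f)+2b_0/n\}^{-n/2-a_0}\,\Pi(df).\tag{10}$$

*Part 1.* Fix $v>v^*$. The upper semicontinuous functional

$$-\tfrac12\log\max\{D(\nu),v\}-I(\nu)$$

attains a finite maximum $\Psi_v$ at some $\nu_0\in\mathcal C$. We claim that there are $\nu_1\in\mathcal C$ and $\varepsilon>0$ such that

$$-\tfrac12\log\{D(\nu_1)+\varepsilon\}-I(\nu_1)>\Psi_v.\tag{11}$$

Suppose not. Then $\sigma_1^2:=D(\nu_0)\ge v$, and $\nu_0$ maximises $-\frac12\log D-I$ among laws with finite $I$. Since

$$\sup_\sigma\mathbb E_\nu\log\phi_\sigma(Y-Z)=-\tfrac12\log\{2\pi eD(\nu)\},$$

the pair $(\nu_0,\sigma_1)$ maximises $\mathbb E_\nu\log\phi_\sigma(Y-Z)-I(\nu)$. Put $G_w=\nu_0(dz\mid w)$ and $\tilde q_w=\phi_{\sigma_1}*G_w$. By part 1 of Lemma A.6, $\tilde q$ maximises $\mathbb E\log\tilde q_W(Y)$ among Gaussian location mixtures of any common scale.

For each $\sigma<\sigma_1$, the density $\tilde q_w$ is also a location mixture of $\phi_\sigma$. So part 2 of Lemma A.6 gives

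$$\int\frac{\phi_\sigma(y-z)}{\tilde q_w(y)}\,P_w(dy)\le1$$

for almost every $w$, all real $z$ and all rational $\sigma<\sigma_1$. Multiply by $\chi(z)\tilde q_w(z)$, where $\chi\ge0$ is bounded and continuous, and integrate over $z$. Letting $\sigma\to0$, Fatou's lemma gives

$$\int\chi\,dP_w\le\int\chi(z)\tilde q_w(z)\,dz .$$

Both measures have mass one, so $P_w$ has density $\tilde q_w$. It therefore has a Gaussian factor of variance $\sigma_1^2>v^*$. This contradiction proves (11).

By (11) and part 2 of Lemma A.5, the total mass of (10) is w.h.p. at least $e^{n(\Psi_v+2c)}$ for some $c>0$. By (6), part 1 of Lemma A.5 and the covering argument, the integral of $R\,1\{R>v\}$ against (10) is w.h.p. at most $e^{n(\Psi_v+c)}$. So the posterior mean of $R\,1\{R>v\}$ is exponentially small.

As $v>v^*$ is arbitrary, this proves the statements about $R$. The conditional posterior mean of $\sigma^2$ is $(b_0+nR/2)/(a_0+n/2-1)$, which gives the statement about $\sigma^2$. The lower bounds follow from Jensen's inequality, the triangle inequality and $\|Y-f^*\|_n\to\sigma_0$.

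*Part 2.* Approximate $f^*$ on a dyadic grid with order $\sqrt n$ cells. Consider forests that realise this grid with one tree, with values within $1/n$ of the approximation and $\sigma$ within $1/n$ of $\sigma_0$. Under each of our priors, they have probability at least $\exp(-C\sqrt n\log n)$. Their error is uniformly bounded by a negative power of $n$. So, for some $c>0$, the marginal likelihood divided by the true likelihood is w.h.p. at least $\exp(-n^{1-c})$.

The model is now correct, so every likelihood ratio has mean one. By Lemma A.1 and Markov's inequality, the posterior probability of $\{k(f)>n^{1-c/2}\}$ tends to zero.

For the remaining forests, $k(f)\log p=o(n)$. Part 1 of Lemma A.3 and the covering argument place $\nu_f$ in any given neighbourhood of $\{I=0\}$. On that set,

$$D(\nu)=\sigma_0^2+\mathbb E_\nu\{Z-f^*(W)\}^2 .$$

Part 1 of the theorem gives $R(f)\le\sigma_0^2+o(1)$ in posterior probability. Since $D$ is lower semicontinuous, it follows that $\nu_f\to\nu^*$ and $R(f)\to D(\nu^*)$. Hence $(y-z)^2$ is uniformly integrable along these measures. The same is true of $y^2$, and $f^*$ is bounded and continuous. So $\|f-f^*\|_n\to0$.

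*Part 3.* Let $\mathcal Z_n$ now include the integral over $\sigma$. Restrict $\sigma$ to a short interval and apply Lemmas A.5 and A.6. For every $\sigma>0$ and every kernel $G$, this gives

$$n^{-1}\log\mathcal Z_n\ge\mathbb E\log(\phi_\sigma*G_W)(Y)-o_P(1).$$

Take $G_w=(1-t)P_w+t\mathcal N(0,1)$. For $\sigma\le1$, the logarithm is at least $-C_t(1+Y^2)$. Also $\phi_\sigma*q_w\to q_w$ almost everywhere as $\sigma\to0$. Applying Fatou's lemma and then letting $t\to0$, we obtain

$$n^{-1}\log\mathcal Z_n\ge\mathbb E\log q_W(Y)-o_P(1).$$

The forests without splits give $n^{-1}\log\mathcal Z_n\ge-C(1+\|Y\|_n^2)$, and this lower bound is uniformly integrable. Therefore

$$\liminf_n\,n^{-1}\mathbb E\log\mathcal Z_n\ge\mathbb E\log q_W(Y).$$

Finally, $\mathcal Z_n=\prod_i\hat q_i(Y_i)$, so

$$0\le\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}(q_{W_i}\|\hat q_i)=\mathbb E\log q_W(Y)-\frac1n\mathbb E\log\mathcal Z_n\to0 .$$

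∎
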